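# Exponential switching and #P-hardness in optimal speed scaling for fluid networks with a common link

Claude

*Autonomous unpublished manuscript*

## Abstract

Brun, Ben Cheikh and Prabhu showed that a congested link with speed scaling is drained optimally, in the fluid model, by the $c\mu$ rule at an explicit speed. We study how far this result extends to networks. We consider a line of $L$ identical links in which all routes cross one common link and the classes differ only by their routes. At a fixed common speed this network is a single-server queue, and every non-idling policy is optimal. With speed scaling and no arrivals, for every power exponent $\gamma>1$, we construct a state whose unique optimal fluid control alternates $2^{\Omega(L)}$ times between two classes. For rational $\gamma$, computing the optimal cost or the initial link speeds to a prescribed number of bits is #P-hard. For the cost, a #P oracle also suffices. The hardness of the cost and an approximate form of the alternation persist with arrivals. In contrast, for nested routes and for the classical linear network, without arrivals or ties in the holding costs, there are linearly many switches and the cost is computable in polynomial time for rational $\gamma$.

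## I. INTRODUCTION

The power drawn by network equipment grows faster than linearly with its speed. An operator who has to clear a backlog must therefore weigh the delay of the flows against the energy spent on them.

For one server, this trade-off is well understood [2], [4], and fluid models give useful approximations of the optimal policy [8]. Brun, Ben Cheikh and Prabhu [6] brought speed scaling to the bandwidth-sharing networks of [17], in which a flow occupies all the links of its route at once. They solved the fluid draining problem for a single link. The non-empty classes are served one after the other in the $c\mu$ order, just as at fixed speed [3], [7], and the speed is given by one formula per class. For networks they solved the fluid problem numerically, and they proposed the linear network as the next case to analyze.

The question studied here is whether a short description of the optimal fluid control can exist beyond one link. A natural test is a network of identical links in which *every route contains one common link*. At a fixed common speed only that link constrains the rates, so the $c\mu$ rule is optimal. Any difficulty in such a network is thus caused by speed scaling alone.

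Earlier lower bounds concern models in which traffic moves from node to node. Optimal control of stochastic queueing networks is intractable [19], and dynamic equilibria in fluid networks can have exponentially many phases [10]. For fixed-speed fluid networks with routing, Fleischer and Sethuraman [13] gave an approximation scheme and pointed to the question of the size of exact solutions. Recent work on networks of speed-scaled servers concerns competitive ratios [16]. We know of no earlier complexity lower bound for the problem of [6].

Our approach is to find initial states for which the optimal link speeds are explicit. During a first period the common link slows down while all other links keep their speeds. These constant speeds act as the node capacities of a flow network, and the initial state forces the rates to follow a minimum-cost flow of decreasing value.

We can then use the closest earlier work, which concerns parametric flows. Zadeh [20] built networks with exponentially many augmenting paths. Disser and Skutella [11] simplified them and proved that the average arrival time of an earliest arrival flow is NP-hard to compute. Our counter is a node-capacitated version of their gadget, and placing two counters in parallel is also their idea. The new step is the exact simulation of such networks by a speed-scaling problem that has no routing, no capacities and no differences in holding cost.

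### A. Contributions and organization of the paper

Section II gives the model and its optimality conditions. Section III treats a line with a common link and identical classes.

- Without arrivals, for every $\gamma>1$, the unique optimal control on $4n+1$ links can alternate $2^{n-1}$ times between two classes (Theorem III.1).
- Without arrivals, for every rational $\gamma>1$, it is #P-hard to compute the optimal cost or the initial speeds to a prescribed number of bits, or to decide whether a given class can be served from the start. On any network without arrivals, the cost can be computed with a #P oracle (Theorem III.2).
- With bounded arrival rates and a large enough backlog, the cost remains #P-hard. Every control within a factor $1+2^{-Cn}$ of the optimum still alternates in an approximate sense (Theorem III.3).

The hardness also transfers to the stochastic model without arrivals (Corollary 1). These bounds use states written in binary and exponentially fine relative accuracy. Remark 1 shows that the second restriction cannot be removed for the fluid cost.

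Section IV shows that, without arrivals or ties, nested routes and the linear network do admit short solutions. Section V concludes.

## II. MODEL DESCRIPTION

### A. Stochastic model

There are $L$ links and $N$ classes. Class $i$ uses a non-empty set $r_i$ of links. Its flows arrive as a Poisson process of rate $\lambda_i\ge0$, have exponential sizes of mean $1/\mu_i$, and cost $c_i>0$ per unit of time. If the classes receive the rates $u\ge0$, link $l$ runs at speed
$$s_l(u)=\sum_{i:\,l\in r_i}u_i$$
and costs $\kappa s_l^\gamma$ per unit of time, where $\gamma>1$. We write $V^{\rm st}(x)$ for the infimum, over non-anticipating policies, of the expected cost of emptying the network from state $x$.

As in the analysis of [6], we put no upper bound on the speeds. After a change of time unit we may assume $\kappa=1/\gamma$. We set
$$\varphi(s)=s^\gamma/\gamma,\qquad \Phi(u)=\sum_l\varphi(s_l(u)),\qquad q=\frac{\gamma}{\gamma-1}.$$
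Throughout, $\gamma$ is fixed and $|\cdot|$ is the $\ell_1$ norm.

### B. Fluid model

We measure fluid in units of work, so that $\mu_i=1$ and $c_i$ stands for the index $c_i\mu_i$. A *control* is an integrable function $u\ge0$ on a finite interval $[0,T_u]$, extended by zero. It *drains* $x$ if the solution of
$$\dot x(t)=\lambda-u(t),\qquad x(0)=x,$$
stays non-negative on this interval and vanishes at $T_u$. Its cost is
$$J_\lambda(u)=\int_0^{T_u}\big[c\cdot x(t)+\Phi(u(t))\big]dt .$$
Let $V_\lambda(x)$ be the infimum of this cost. Multiplying time by $R^{1-1/\gamma}$ and rates by $R^{1/\gamma}$ gives
$$V_\lambda(Rx)=R^{2-1/\gamma}\,V_{\lambda R^{-1/\gamma}}(x).\tag{1}$$

When $\lambda=0$ we drop the subscript. In that case $u$ drains $x$ if and only if $\int u\,dt=x$, and
$$J(u)=\int_0^\infty\big[t\,c\cdot u(t)+\Phi(u(t))\big]dt .$$

### C. Optimality conditions

For $\theta\in\mathbb R^N$, let $H(\theta)=\max_{u\ge0}\{\theta\cdot u-\Phi(u)\}$, and let $U(\theta)=\partial H(\theta)$ be the set of maximizers. We call $s_l^{\gamma-1}$ the *price* of link $l$. A vector $u\ge0$ belongs to $U(\theta)$ if and only if
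$$\pi_i(u):=\sum_{l\in r_i}s_l(u)^{\gamma-1}\ge\theta_i\quad\text{for all }i,\quad\text{with equality if }u_i>0.\tag{2}$$
By strict convexity of $\varphi$, all elements of $U(\theta)$ have the same link speeds. These speeds are continuous in $\theta$, because $U$ is locally bounded and has a closed graph. Define
$$G(\vartheta)=\int_0^\infty H(\vartheta-tc)\,dt .$$
The next lemma is the maximum principle used in [6], written as a duality statement.

**Lemma II.1.** *Let $\lambda=0$ and $x\ge0$.*

1) *We have $V(x)=\max_\vartheta\{\vartheta\cdot x-G(\vartheta)\}$. A non-negative maximizer exists, and each such maximizer satisfies*
$$\vartheta\cdot x=(2-1/\gamma)V(x),\qquad \|\vartheta\|_\infty\le 2L\,(c_{\max}|x|)^{1-1/\gamma}.\tag{3}$$
2) *An optimal control exists. For any maximizer $\vartheta$, a control draining $x$ is optimal if and only if $u(t)\in U(\vartheta-tc)$ for almost all $t$.*

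*Proof:* Put $\theta(t)=\vartheta-tc$. Every $u\ge0$ with integral $x$ satisfies
$$J(u)-\vartheta\cdot x+G(\vartheta)=\int_0^\infty\big[H(\theta(t))-\theta(t)\cdot u(t)+\Phi(u(t))\big]dt\ge0.\tag{4}$$
We have $H(\theta)=H(\theta^+)$, and serving class $i$ alone gives $H(\theta)\ge L^{1-q}(\theta_i^+)^q/q$. Hence
$$G(\vartheta)=G(\vartheta^+)\ge \frac{L^{1-q}\,\|\vartheta^+\|_\infty^{q+1}}{q(q+1)c_{\max}},$$
and the maximum is attained at some $\vartheta\ge0$.

At a maximizer, $x\in\partial G(\vartheta)$. Locally in $\vartheta$, $G$ is an integral of uniformly Lipschitz convex functions over a bounded interval. Each of its subgradients is therefore the integral of a measurable selection of subgradients [9, Theorem 2.7.2]. This gives a control $u(t)\in U(\theta(t))$ that drains $x$ and attains equality in (4). The formula for $V$ and part 2 follow.

Since $G$ is homogeneous of degree $q+1$, we have $\vartheta\cdot x=(q+1)G(\vartheta)$ and $V(x)=qG(\vartheta)$. The lower bound on $G$ then yields $\|\vartheta\|_\infty^q\le q\,c_{\max}L^{q-1}|x|$. This proves (3). ∎

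Thus $V$ is convex, and (3) bounds its local Lipschitz constant. All optimal controls have the same link speeds almost everywhere. We write $s_l(t)$ for their continuous version.

## III. THE COMMON LINK CASE

The network $\mathcal B_m$ is a line of $L=2m+1$ links, numbered $-m,\dots,m$. For $0\le i,j\le m$, class $(i,j)$ uses the links $-i,\dots,j$. All classes have $c_{ij}=\mu_{ij}=1$. States and rate vectors are $(m+1)\times(m+1)$ matrices.

Every route contains link $0$. If all links had unit capacity and energy were free, the only constraint would be $|u|\le1$, and all non-idling policies would be optimal. We assume $\lambda=0$ until Section III-C.

### A. Exponentially many switches

**Theorem III.1.** *Let $\gamma>1$, $n\ge1$ and $\lambda=0$. There are a state $x^*$ of $\mathcal B_{2n}$ with at most $6n+1$ non-empty classes, and two classes $A$ and $B$, such that:*

1) *the optimal control is unique up to a null set of times;*
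2) *there are $2^{n-1}+1$ consecutive time intervals, on each of which exactly one of $A$ and $B$ is served, and the served class changes from each interval to the next.*

*If $\gamma$ is an integer, the entries of $\gamma x^*$ are integers of $O(n)$ bits.*

At each of these switches but the last, the interrupted class is still non-empty. On a single link, a non-empty class is never interrupted [6, Theorem III.1].

The proof rests on a family of states with explicit optimal speeds, a simulation of minimum-cost flows, and a binary counter.

*1) Reference speeds:* Fix positive numbers $b_0,\dots,b_m$. Put $a_k=b_k+\dots+b_m$ and $a_{m+1}=0$. For $\sigma\ge0$, let $Q(\sigma)$ be the set of rate matrices under which each link $l$ has speed $\min(\sigma,a_{|l|})$.

The speed of link $-k$ is the sum of the rows $i\ge k$, and that of link $k$ is the sum of the columns $j\ge k$. So $Q(\sigma)$ consists of the non-negative matrices whose $k$-th row and $k$-th column both sum to
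$$b_k(\sigma)=\min(\sigma,a_k)-\min(\sigma,a_{k+1}).$$

As $\sigma$ decreases from $a_0$, the prices of the links fall. Their total fall is
$$\tau(\sigma)=\sum_{l=-m}^m\Big(a_{|l|}^{\gamma-1}-\min(\sigma,a_{|l|})^{\gamma-1}\Big),\qquad 0\le\sigma\le a_0.\tag{5}$$
We use this quantity as the clock. Let $T=\tau(0)$, let $\sigma(t)$ be the inverse of $\tau$ on $[0,T]$, and let $\sigma(t)=0$ for $t>T$. A *selection* is a measurable function $v(t)\in Q(\sigma(t))$. Define
$$\mathcal P=\Big\{\int_0^Tv(t)\,dt:\ v\text{ a selection}\Big\},\qquad w_k=\int_0^Tb_k(\sigma(t))\,dt .$$
The set $\mathcal P$ is an integral of polytopes, like the fiber polytopes of [5]. It lies in the affine space $E$ of matrices whose $k$-th row and $k$-th column sum to $w_k$ for every $k$. Finally, let
$$\vartheta^0_{ij}=\sum_{l=-i}^{j}a_{|l|}^{\gamma-1}.$$

**Proposition III.1.** *For all $t\ge0$ we have $U(\vartheta^0-t\mathbf 1)=Q(\sigma(t))$. The number $V^0=\vartheta^0\cdot x-G(\vartheta^0)$ is the same for all $x\in E$. Every non-negative $x\in E$ satisfies $V(x)\ge V^0$, with equality if and only if $x\in\mathcal P$. For $x\in\mathcal P$, the optimal controls are the selections with integral $x$.*

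*Proof:* Let $u\in Q(\sigma(t))$ with $t\le T$. The difference $\vartheta^0_{ij}-\pi_{ij}(u)$ is the part of the sum (5) that comes from the links $-i,\dots,j$. It is therefore at most $t$. If $u_{ij}>0$, then $\sigma(t)>a_{i+1}$ and $\sigma(t)>a_{j+1}$, so the other links contribute nothing and the difference equals $t$. Thus (2) holds. For $t>T$ it holds with $u=0$.

Conversely, all maximizers have the same link speeds, so they all lie in $Q(\sigma(t))$.

In every state $x\in E$, the work carried by link $l$ is $W_l=\sum_{k\ge|l|}w_k$. Hence $\vartheta^0\cdot x=\sum_la_{|l|}^{\gamma-1}W_l$ does not depend on $x$. The remaining claims follow from (4) with $\vartheta=\vartheta^0$ and the existence of an optimal control. ∎

In particular, $\mathcal P$ is compact and convex. We also need a quantitative version of the proposition. The first step is a rounding procedure for transport plans, taken from [1].

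**Lemma III.1.** *For every $u\ge0$ and $\sigma\ge0$ there is $v\in Q(\sigma)$, depending measurably on $(u,\sigma)$, such that*
$$|u-v|\le9\sum_l\big|s_l(u)-\min(\sigma,a_{|l|})\big|.$$

*Proof:* Let $\delta$ be the sum on the right. The row sums of $u$ differ from their targets by at most $2\delta$ in total, and so do the column sums. Scale down the rows that exceed their targets, and then the columns. This removes mass at most $4\delta$. The remaining row deficits and column deficits have the same total, which is at most $5\delta$. Add the non-negative product matrix that has these deficits as row and column sums. ∎

**Lemma III.2.** *Let $u$ drain an arbitrary state $x\ge0$, and suppose that its excess $e=J(u)-\vartheta^0\cdot x+G(\vartheta^0)$ is at most $1$. Then some selection $v$ satisfies*
$$\int_0^\infty|u-v|\,dt\le K e^{1/(\gamma+1)},\qquad K=\frac{20L(T+1)(a_0+1)}{\min(1,\gamma-1)} .$$

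*Proof:* Let $s^0_l=\min(\sigma(t),a_{|l|})$, and let $\pi^0$ be the corresponding route prices. By (2), the integrand of (4) equals
$$\sum_l\Big[\varphi(s_l)-\varphi(s_l^0)-\varphi'(s^0_l)(s_l-s^0_l)\Big]+(\pi^0-\vartheta^0+t\mathbf 1)\cdot u,$$
where $s_l=s_l(u(t))$. All terms are non-negative. For $t\ge T+1$ the last one is at least $|u|$, so $\int_{T+1}^\infty|u|\,dt\le e$.

For $0<\delta\le1$ and $0\le r\le a_0$,
$$\varphi'(r+\delta)-\varphi'(r)\ge\eta:=\min(1,\gamma-1)\,\frac{\delta^\gamma}{a_0+1}.$$
Indeed, the left side is at least $\delta^{\gamma-1}$ if $\gamma\ge2$, and at least $(\gamma-1)\delta(a_0+1)^{\gamma-2}$ if $\gamma<2$. Hence the $l$-th bracket is at least $\eta(|s_l-s_l^0|-\delta)$.

Take $v(t)$ from Lemma III.1. Then
$$\int|u-v|\,dt\le 9L(T+1)\delta+9e/\eta+e .$$
Choose $\delta=e^{1/(\gamma+1)}$, or let $\delta\to0$ if $e=0$. ∎

*2) Simulating a flow network:* Consider a simple acyclic digraph with a source, a sink and internal nodes $1,\dots,m$. Arcs have non-negative integer costs and no capacities. Node $k$ has a positive integer capacity $b_k$. Let $b_0$ be a positive integer such that a flow of value $b_0$ exists. For $0\le F\le b_0$, let $\Psi(F)$ be the minimum cost of a flow of value $F$. The function $\Psi$ is convex.

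We use the classical passage from transshipment to transportation [18]. The flow on arc $i\to j$ is written in entry $(i,j)$, with the source as row $0$ and the sink as column $0$. The unused capacity of node $k\ge1$ is written in entry $(k,k)$. A matrix supported on these entries is called *admissible*.

Flows of value $F$ correspond exactly to the admissible matrices of $Q(a_1+F)$. For $\sigma\le a_1$, row $0$ and column $0$ vanish. Since the digraph is acyclic, the only admissible matrix of $Q(\sigma)$ is then the diagonal one.

Define a cost matrix $d$ as follows. It contains the arc costs in the arc entries and zero in the entries $(k,k)$, $k\ge1$. All other entries equal
$$M=1+b_0\cdot(\text{sum of the arc costs}).$$
Every flow of value at most $b_0$ costs less than $M$. The matrix $d$ is not part of the control problem. It serves only to single out a state.

**Proposition III.2.** *With this notation,*
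$$\min_{x\in\mathcal P}d\cdot x=(\gamma-1)\int_0^{b_0}\Psi(F)\,(a_1+F)^{\gamma-2}\,dF.\tag{6}$$
*Suppose moreover that the minimum-cost flow of each value is unique. Let $u^*(t)$ be the cheapest admissible matrix of $Q(\sigma(t))$. Then*
$$|v-u^*(t)|\le2a_0\;d\cdot(v-u^*(t))\qquad\text{for all }v\in Q(\sigma(t)),\tag{7}$$
*and $u^*$ is the unique optimal control for the state $x^*=\int u^*dt$.*

*Proof:* Let $0\le h<a_0$ be an integer. On $[h,h+1]$ only one of the functions $b_k(\sigma)$ varies. So the union of the sets $Q(\sigma)$, $h\le\sigma\le h+1$, is described by integer bounds on row and column sums. By total unimodularity it is a polytope with integer vertices. Each $v\in Q(\sigma)$ is thus a convex combination of integer matrices $v_r\in Q(\sigma_r)$, where the numbers $\sigma_r\in\{h,h+1\}$ average to $\sigma$.

An integer matrix that is not admissible costs at least $M$. Hence $d\cdot v_r\ge\Psi((\sigma_r-a_1)^+)$, and by convexity $d\cdot v\ge\Psi((\sigma-a_1)^+)$. A cheapest admissible matrix attains this bound. On $[a_1,a_0]$ we have $\tau(\sigma)=a_0^{\gamma-1}-\sigma^{\gamma-1}$, so integrating over $t$ gives (6).

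Now assume uniqueness. If $v$ is the cheapest admissible matrix, all the inequalities above are equalities, and each $v_r$ is the cheapest admissible matrix of $Q(\sigma_r)$. The optimum is therefore integer at integer $\sigma$ and affine in between.

For a general $v$, each $v_r$ either equals the optimum of $Q(\sigma_r)$ or costs at least one unit more. In the second case it is within distance $2a_0$ of that optimum. Averaging over $r$ gives (7).

Finally, $x^*\in\mathcal P$. By Proposition III.1, the optimal controls for $x^*$ are the selections $u$ with integral $x^*$. Any such selection has $\int d\cdot(u-u^*)\,dt=0$, so it equals $u^*$ almost everywhere by (7). ∎

*3) The counter:* Let $z_1,\dots,z_n$ be even integers with $z_j>Z_{j-1}$, where $Z_j=z_1+\dots+z_j$ and $Z_0=0$. The counter $\mathcal C(z)$, adapted from [11], has nodes $\alpha_j,\beta_j$ of capacity $2^j$ for $0\le j\le n$. It has an arc $\alpha_0\to\beta_0$ of cost zero. For each level $1\le j\le n$ it also has:

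- two *straight* arcs $\alpha_j\to\alpha_{j-1}$ and $\beta_{j-1}\to\beta_j$, of cost zero;
- two *crossed* arcs $\alpha_j\to\beta_{j-1}$ and $\alpha_{j-1}\to\beta_j$, of cost $Z_j/2$.

**Lemma III.3.** *For $0\le F\le2^n$, the minimum-cost flow of value $F$ from $\alpha_n$ to $\beta_n$ is unique. Put $F_j=\operatorname{dist}(F,2^{j+1}\mathbb Z)$. Each straight arc of level $j$ carries $\min(F_j,2^{j-1})$, and each crossed arc carries $(F_j-2^{j-1})^+$.*

*If $k=\sum_{j=1}^nk_j2^{j-1}$ with $k_j\in\{0,1\}$, the minimum cost has slope $\sum_jk_jz_j$ on $[k,k+1]$.*

*Proof:* We use induction on $n$, the case $n=0$ being clear. Put $h=2^{n-1}$. A flow of value $F$ consists of a flow of some value $g$ through the smaller counter and amounts $f_1,f_2$ on the two outer crossed arcs. The constraints are
$$g+f_1+f_2=F,\qquad g+f_1\le h,\qquad g+f_2\le h .$$
They imply $g\le\min(F,2h-F)=F_{n-1}$, and this value is attained exactly when $f_1=f_2=(F-h)^+$.

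For given $g$ the least cost is $\Psi_{n-1}(g)+(F-g)Z_n/2$, where $\Psi_{n-1}$ is the minimum cost in the smaller counter. This is strictly decreasing in $g$, because the slopes of $\Psi_{n-1}$ are at most $Z_{n-1}<Z_n/2$. So $g=F_{n-1}$, and the description of the flow follows by induction.

For $F\le h$ the slopes are those of $\Psi_{n-1}$. On $[h+k,h+k+1]$ we have $g=2h-F\in[h-1-k,h-k]$. The $n-1$ binary digits of $h-1-k$ are the complements of those of $k$. The slope is therefore
$$Z_n-\Big(Z_{n-1}-\sum_{j<n}k_jz_j\Big)=z_n+\sum_{j<n}k_jz_j .\qquad∎$$

*Proof of Theorem III.1:* Apply Proposition III.2 to the counter with $z_j=2^j$, source $\alpha_n$, sink $\beta_n$ and $b_0=2^n$. There are $m=2n$ internal nodes and $4n+1$ arcs. Hence $x^*$ has at most $6n+1$ non-zero entries, and $u^*$ is its unique optimal control.

Let $A$ be the entry of the arc $\alpha_1\to\beta_0$, and let $B$ be the diagonal entry of $\alpha_0$. During $[0,\tau(a_1)]$ the value $F=\sigma(t)-a_1$ decreases from $2^n$ to $0$. By Lemma III.3,
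$$u_A^*=\big(\operatorname{dist}(F,4\mathbb Z)-1\big)^+,\qquad u^*_B=\big(1-\operatorname{dist}(F,4\mathbb Z)\big)^+ .$$
Service passes from one class to the other at each of the $2^{n-1}$ odd values of $F$.

Between consecutive integer values of $\sigma$, the entries of $u^*$ are affine in $\sigma$ with integer coefficients, and $|dt/d\sigma|$ is an integer multiple of $(\gamma-1)\sigma^{\gamma-2}$. So $\gamma x^*$ is an integer matrix when $\gamma$ is an integer. Also $|x^*|\le a_0T=2^{O(n)}$. ∎

As an illustration, take $n=1$ and $\gamma=2$, and number $\alpha_0,\beta_0$ as $1,2$. Then $(a_0,a_1,a_2)=(4,2,1)$ and
$$x^*=\begin{pmatrix}0&3/2&1/2\\1/2&2&1\\3/2&0&6\end{pmatrix},\qquad V(x^*)=74 .$$
Table I gives the optimal control. Here $A=(0,2)$ and $B=(1,1)$.

| Time | Classes served, each at rate 1 | Speeds of links $-2,\dots,2$ |
|---|---|---|
| 0 | (0,1), (2,0), (0,2), (1,0) | 1, 2, 4, 2, 1 |
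| 1 | (0,1), (2,0), (1,2) | 1, 2, 3, 2, 1 |
| 2 | (1,1), (2,2) | 1, 2, 2, 2, 1 |
| 5 | (2,2) | 1, 1, 1, 1, 1 |
| 10 | none | 0, 0, 0, 0, 0 |

TABLE I. The optimal control for $n=1$ and $\gamma=2$. Rates are affine between the listed times.

### B. Computational complexity

We consider three problems. The input is a network, a rational state $x$ written in binary and, for the first two, an integer $p$ written in unary.

- **COST:** compute $V(x)$ within $2^{-p}$.
- **SPEED:** compute the optimal initial speeds $s_l(0)$ within $2^{-p}$.
- **SERVE:** given a class, decide whether some optimal control gives it a positive amount of work in every interval $[0,\varepsilon]$, $\varepsilon>0$.

**Theorem III.2.** *Fix a rational $\gamma>1$ and let $\lambda=0$. On the networks $\mathcal B_m$, each of COST, SPEED and SERVE is #P-hard under polynomial-time Turing reductions. On arbitrary networks with rational holding costs, COST can be solved in polynomial time with a #P oracle.*

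Theorem III.1 excludes a short list of phases. Theorem III.2 also excludes, unless #P-complete problems are solvable in polynomial time, an efficient feedback rule that outputs only the current optimal speeds.

We show that linear optimization over $\mathcal P$ is hard, and that each of the three problems tests membership in $\mathcal P$. This route from counting to membership is used for other polytopes in [14].

We use two results from [15, Section 4.3]. They concern a convex body given with a rational inscribed ball and a radius of a circumscribed ball. Running times are polynomial in the input length and the number of bits of accuracy.

- **(E1)** A linear function can be minimized over the body, given a *weak membership oracle*. For this it suffices to have a procedure that, on a rational point and a rational $\delta>0$, correctly asserts either that the point is within distance $\delta$ of the body or that it is not in the interior.
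- **(E2)** The same holds for a convex function that can be evaluated to any requested accuracy.

Below, "poly" denotes a polynomial in the length of the instance.

**Proposition III.3.** *Fix a rational $\gamma>1$. It is #P-hard to compute $\min_{x\in\mathcal P}d\cdot x$ to a prescribed number of bits, given an integer matrix $d$ and rationals $b_0,\dots,b_m\ge1/2$ for which all $a_k^{\gamma-1}$ are rational.*

*Proof:* Let $g_1,\dots,g_n$ be positive integers and $\Gamma=1+\sum_jg_j$. For $k=\sum_jk_j2^{j-1}$ put $g(k)=\sum_jk_jg_j$. Given an integer $0\le y\le\Gamma-2$, it is #P-hard to compute
$$\nu=\#\{0\le k<2^n:\ g(k)>y\},$$
because $2^n-\nu$ counts the solutions of a knapsack constraint (see [12]).

Let $z_j=\Gamma2^j$ and $z'_j=\Gamma2^j+2g_j$. Both sequences satisfy the condition in the definition of the counter. Connect $\mathcal C(z)$ and $\mathcal C(z')$ in parallel between a new source and a new sink. The arc entering $\mathcal C(z)$ costs $2y$, and the other three new arcs are free. Take $b_0=2^{n+1}$.

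By Lemma III.3, the costs of the two branches have the successive slopes
$$\ell_k=2\Gamma k+2y,\qquad \ell_k'=2\Gamma k+2g(k).$$
Both lie in $[2\Gamma k,2\Gamma(k+1))$. So $\Psi$ has slope $\min(\ell_k,\ell'_k)$ on $[2k,2k+1]$ and slope $\max(\ell_k,\ell_k')$ on $[2k+1,2k+2]$. It follows that
$$I_y:=\int_0^{b_0}\Psi(F)\,dF=\sum_{k<2^n}\Big[\big(b_0-2k-\tfrac32\big)(\ell_k+\ell_k')+\min(\ell_k,\ell'_k)\Big].$$
This is an integer. The same formula holds with $y+1$ in place of $y$, and
$$I_{y+1}-I_y=2\cdot4^n-2^n+2\nu .$$
It therefore suffices to compute $I_y$ and $I_{y+1}$ with error less than $1/2$.

Add an isolated internal node, numbered last, with integer capacity $S$. Then $S\le a_1+F\le S+2^{n+4}$. By (6),
$$\min_{x\in\mathcal P}d\cdot x=(\gamma-1)S^{\gamma-2}\,I_y\,\big(1+O(2^n/S)\big).$$
For a suitable $S=2^{\rm poly}$, the integer $I_y$ can be read from polynomially many bits of this minimum.

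It remains to make the numbers $a_k^{\gamma-1}$ rational. Let $h$ be the denominator of $\gamma$. Move each $a_k$ by at most $\varepsilon\le1/4$ to the $h$-th power of a rational, which keeps $b_k\ge1/2$. With $\psi(\sigma)=\min_{v\in Q(\sigma)}d\cdot v$, formula (5) gives
$$\min_{x\in\mathcal P}d\cdot x=\sum_l\int_0^{a_{|l|}}\psi(\sigma)\,(\gamma-1)\sigma^{\gamma-2}\,d\sigma .$$
We have $0\le\psi\le Ma_0$, and by Lemma III.1 the perturbation changes $\psi$ by at most $9LM\varepsilon$. It thus changes the minimum by at most $2^{\rm poly}\varepsilon$. A suitable $\varepsilon=2^{-\rm poly}$ completes the reduction. ∎

*Proof of Theorem III.2:* Take data as in Proposition III.3. By (5), the numbers $w_k$ are rational and computable in polynomial time. We identify $E$ with $\mathbb R^{m^2}$ through the entries $(i,j)$ with $i,j\ge1$. The set $\mathcal P$ lies within distance $\sum_kw_k$ of the origin.

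*An inscribed cube.* Let $\omega=1/(8m(m+1))$. Consider the matrices $\zeta$ with zero row and column sums that satisfy, for $i,j\ge1$,
$$0\le\zeta_{ij}\le\omega\quad(i\ne j),\qquad-(m+1)\omega\le\zeta_{ii}\le-m\omega .$$
They have $\zeta_{i0},\zeta_{0j}\ge\omega$ for $i,j\ge1$, and all their diagonal entries are at least $-1/8$.

Choose a rational $t_1\ge2^{-\rm poly}$ with $t_1\le\tau(a_0-1/4)$. On $[0,t_1]$, every $b_k(\sigma(t))$ is at least $1/4$. Hence
$$\operatorname{diag}\big(b(\sigma(t))\big)+\zeta\,\mathbf 1_{[0,t_1]}(t)$$
is a selection, and $\mathcal P$ contains an explicit cube of side $t_1\omega$.

The center $x^c$ of this cube has a selection that serves every class throughout $[0,t_1]$. Every interior point of $\mathcal P$ is a convex combination of $x^c$, with positive weight, and another point of $\mathcal P$. So every interior point also has such a selection, and all its entries are positive.

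By (E1) and Proposition III.3, it remains to build a weak membership oracle from each of the three problems. Let $x\in E$ and $0<\delta\le1$ be given. If some entry of $x$ is not positive, then $x$ is not interior. Otherwise, choose a rational $\varepsilon$ between $\frac12(\delta/K)^{\gamma+1}$ and $(\delta/K)^{\gamma+1}$. Applying Lemma III.2 to an optimal control gives
$$V(x)-V^0\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal P)\le\delta.\tag{8}$$

*Using COST.* Compute $V(x)$ and $V^0=V(x^c)$ within $\varepsilon/4$. If the estimates differ by at most $\varepsilon/2$, then (8) applies. Otherwise $V(x)\ne V^0$, so $x\notin\mathcal P$.

*Using SPEED.* Let $\vartheta\ge0$ be a maximizer for $x$. By (3), and by (2) at time $0$,
$$(2-1/\gamma)V(x)=\vartheta\cdot x\le\sum_ls_l(0)^{\gamma-1}W_l .$$
For states in $\mathcal P$, the vector $\vartheta^0$ is a maximizer and the initial speeds are $a_{|l|}$. Thus $(2-1/\gamma)V^0=\sum_la_{|l|}^{\gamma-1}W_l$. Subtracting gives
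$$V(x)-V^0\le W_0\sum_l\big|s_l(0)^{\gamma-1}-a_{|l|}^{\gamma-1}\big| .$$
Compute the initial speeds within $\varepsilon'$. If some estimate differs from $a_{|l|}$ by more than $\varepsilon'$, then $x\notin\mathcal P$. Otherwise each $s_l(0)$ is within $2\varepsilon'$ of $a_{|l|}$, and (8) applies for a suitable $\varepsilon'=2^{-\rm poly}\varepsilon$.

*Using SERVE.* Ask the question for every class. If some answer is negative, $x$ is not interior. If all answers are positive, Lemma II.1 and the continuity of the speeds show that (2) is an equality at time $0$ for every class. Then $\vartheta\cdot x'=\sum_ls_l(0)^{\gamma-1}W_l$ for all $x'\in E$. Hence
$$V^0=V(x^c)\ge\vartheta\cdot x^c-G(\vartheta)=\vartheta\cdot x-G(\vartheta)=V(x),$$
and $x\in\mathcal P$. This proves the three hardness claims.

*The upper bound.* On any network, $H(\theta)$ is the maximum of an explicit concave function over a box. It can thus be computed to any prescribed number of bits in polynomial time by (E2).

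The function $t\mapsto H(\vartheta-tc)$ is non-increasing and vanishes after $t_\vartheta=\max_i\vartheta_i^+/c_i$. A Riemann sum with $2^r$ points therefore gives $G(\vartheta)$ within $2^{-r}t_\vartheta H(\vartheta)$. After rounding and scaling, this is a sum of $2^r$ non-negative integers, each computable in polynomial time. Such a sum is a #P function. Finally, (E2) maximizes $\vartheta\cdot x-G(\vartheta)$ over the box given by (3). ∎

**Remark 1.** *Fine accuracy is essential for the hardness of COST. On $\mathcal B_m$, an optimal control ends by time $2L|x|^{1-1/\gamma}$, by (3). Averaging it over steps of length $\Delta$ does not increase the energy and adds at most $\Delta|x|$ to the holding cost. Keeping only link $0$ shows that $V(x)=\Omega(|x|^{2-1/\gamma})$. So a convex program with $O(L/\varepsilon)$ time steps gives a $(1+\varepsilon)$-approximation. By Theorem III.2, this polynomial dependence on $1/\varepsilon$ cannot become polynomial in $\log(1/\varepsilon)$, unless #P-complete problems are solvable in polynomial time.*

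### C. Arrivals and the stochastic model

**Theorem III.3.** *Fix $\gamma>1$ and $\Lambda\ge0$.*

1) *There is a constant $C$ with the following property. Let all arrival rates in $\mathcal B_{2n}$ be at most $\Lambda$, and let $R\ge2^{Cn}$. Let $u$ drain $Rx^*$ at cost at most $(1+2^{-Cn})V_\lambda(Rx^*)$. Stretch the intervals of Theorem III.1 by the factor $R^{1-1/\gamma}$. In each of them, more than 99% of the work that $u$ gives to $A$ and $B$ goes to the class served there by $u^*$.*
2) *If $\gamma$ is rational, COST remains #P-hard on the networks $\mathcal B_m$ when every class has arrival rate $\Lambda$.*

Part 1 needs no complexity assumption. It shows that on $O(\log(1/\varepsilon))$ links, every $(1+\varepsilon)$-optimal control may have to shift its effort between two classes $\varepsilon^{-\Omega(1)}$ times.

By (1), a large backlog is equivalent to small arrival rates. The next lemma shows that small arrival rates can be removed.

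**Lemma III.4.** *On $\mathcal B_m$, let $D=2+L+|x|$, $0<\delta\le1$ and $|\lambda|\le\delta^3$. Then $|V_\lambda(x)-V(x)|\le D^{O(1)}\delta$. Moreover, let $u$ drain $x$ with $J_\lambda(u)\le V_\lambda(x)+1$. Then some initial segment $\bar u$ of $u$ drains, without arrivals, a state $\bar x$ such that*
$$|\bar x-x|\le D^{O(1)}\delta,\qquad J(\bar u)\le J_\lambda(u)+D^{O(1)}\delta .$$

*Proof:* By (2) and (3), an optimal control without arrivals has duration, speeds and cost at most $D^{O(1)}$. Adding $\lambda$ to it preserves the trajectory and adds at most $D^{O(1)}|\lambda|$ to the energy. So $V_\lambda(x)\le V(x)+D^{O(1)}\delta\le D^{O(1)}$.

Now take $u$ as in the statement, and let $\bar t$ be the first time at which $|x(t)|\le\delta$. The holding cost shows that $\bar t\le J_\lambda(u)/\delta\le D^{O(1)}/\delta$. Without arrivals, the restriction $\bar u$ of $u$ to $[0,\bar t]$ drains
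$$\bar x=x+\lambda\bar t-x(\bar t)$$
along the trajectory $x(t)-x(\bar t)+\lambda(\bar t-t)$. Therefore $|\bar x-x|\le\delta+\delta^3\bar t$ and $J(\bar u)\le J_\lambda(u)+\delta^3\bar t^{\,2}$, as claimed.

The Lipschitz bound from (3) now gives $V(x)\le J_\lambda(u)+D^{O(1)}\delta$. Taking the infimum over $u$ finishes the proof. ∎

*Proof of Theorem III.3:* By (1) and Lemma III.4, $R^{-(2-1/\gamma)}V_\lambda(Rx)$ is within $2^{-p-1}$ of $V(x)$ for a suitable $R=2^{\rm poly}$. Part 2 then follows from Theorem III.2.

For part 1, let $\delta=2^{-C_1n}$, with $C_1$ to be chosen. The implied constants below do not depend on $C_1$. Rescale $u$ as in (1), so that it drains $x^*$. If $C$ is large enough in terms of $C_1$, $\gamma$ and $\Lambda$, the rescaled arrival rates satisfy $|\lambda|\le\delta^3$, and $J_\lambda(u)\le V_\lambda(x^*)+\delta$.

Take $\bar u$ and $\bar x$ from Lemma III.4. The excess of $\bar u$ is
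$$J(\bar u)-V(x^*)+\vartheta^0\cdot(x^*-\bar x)\le2^{O(n)}\delta .$$
By Lemma III.2, some selection $v$ has $\int|\bar u-v|\,dt\le2^{O(n)}\delta^{1/(\gamma+1)}$. By (7),
$$\int|v-u^*|\,dt\le2a_0\,d\cdot\Big(\int v\,dt-x^*\Big)\le2a_0M\Big(\int|\bar u-v|\,dt+|\bar x-x^*|\Big).$$
Consequently
$$\int|\bar u-u^*|\,dt\le2^{O(n)}\delta^{1/(\gamma+1)}.\tag{9}$$

After time $\tau(a_1)$, the control $u^*$ still does at least $(1-1/\gamma)a_1^\gamma$ units of work. For large $C_1$, (9) therefore forces $\bar t>\tau(a_1)$. So $\bar u=u$ on all the intervals of Theorem III.1.

On these intervals $|dt/d\sigma|=(\gamma-1)\sigma^{\gamma-2}\ge2^{-O(n)}$. In each of them, $u^*$ thus gives at least $2^{-O(n)}$ units of work to one of the two classes and none to the other. For $C_1$ large enough, (9) gives the claim. ∎

**Corollary 1.** *Fix a rational $\gamma>1$ and let $\lambda=0$. On the networks $\mathcal B_m$, with the integer state written in binary, it is #P-hard to compute $V^{\rm st}$ within an additive error of $1$.*

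*Proof:* Let $R\ge1$ be such that $Rx$ is an integer matrix, and let $D$ be as above. The expected rates of a policy of finite cost integrate to $Rx$. Jensen's inequality and (4) then give $V^{\rm st}(Rx)\ge V(Rx)$.

Conversely, apply an optimal fluid control for $Rx$ in open loop, suspending service to empty classes. It lasts at most $D^{O(1)}R^{1-1/\gamma}$ and uses no more energy than in the fluid model. The number of class-$i$ flows at time $t$ is $(Rx_i-Y)^+$, where $Y$ is Poisson with mean $\int_0^tu_i\le Rx_i$. Its expectation exceeds the fluid level by at most $\sqrt{Rx_i}$. At the final time its second moment is at most $Rx_i$.

If $k$ flows remain, serving them one at a time at unit speed costs at most $(L+1)k^2$ in expectation. Hence
$$0\le R^{-(2-1/\gamma)}V^{\rm st}(Rx)-V(x)\le D^{O(1)}\big(R^{-1/2}+R^{-(1-1/\gamma)}\big).$$
Taking $R$ with polynomially many bits reduces COST to the computation of $V^{\rm st}$. ∎

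## IV. NESTED ROUTES AND THE LINEAR NETWORK

The routes of $\mathcal B_m$ extend on both sides of the common link. We now show that the difficulty disappears when they extend on one side only. It also disappears for the linear network proposed in [6], in which class $0$ uses all $L\ge2$ links and class $l$ uses link $l$ alone.

**Theorem IV.1.** *Let $\gamma>1$ and $\lambda=0$. The following statements hold for every optimal control, up to a null set of times.*

1) *Suppose that class $i$ uses the links $1,\dots,\ell_i$ and that the pairs $(\ell_i,c_i)$ are distinct. Then each class is served during at most one interval.*
2) *In the linear network with $c_0\ne c_1+\dots+c_L$, class $0$ is served during at most one interval and every other class during at most two.*

*In both cases, for fixed rational $\gamma$ and rational holding costs, COST can be solved in polynomial time.*

*Proof:* Fix any $\vartheta$, put $\theta=\vartheta-tc$, and let $u\in U(\theta)$.

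For part 1, ignore the finitely many times at which two of the points $(\ell_i,\theta_i)$ coincide. Let $P(\ell)=\sum_{l\le\ell}s_l^{\gamma-1}$, interpolated linearly and constant beyond $L$. The speeds do not increase with $l$, so $P$ is concave and non-decreasing. It has a corner at $\ell>0$ exactly when a class with $\ell_i=\ell$ is served.

By (2), $P$ lies above all the points $(\ell_i,\theta_i)$ and passes through those of the served classes. It is therefore the least non-decreasing concave majorant of these points and the origin. Class $i$ is served exactly when $\theta_i$ exceeds the value at $\ell_i$ of the majorant formed without its own point. That value is a maximum of $O(N^2)$ affine functions of $t$. Since $\theta_i$ is affine in $t$, the condition defines an interval.

For part 2, ignore the single time, if any, at which $\theta_0=\sum_{l\ge1}\theta_l$. Put $\xi=u_0^{\gamma-1}$. By (2), link $l$ has price $\max(\theta_l,\xi)$, and class $l$ is served exactly when $\theta_l>\xi$. Class $0$ is served exactly on
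$$I=\Big\{t:\ \theta_0>\sum_{l\ge1}\theta_l^+\Big\},$$
which is an interval because the sum is convex in $t$.

On $I$, $\xi$ is the unique solution of $\sum_{j\ge1}\max(\theta_j,\xi)=\theta_0$. So class $l$ is served on the interval $\{t:\theta_l>0\}$ with the following set removed:
$$\Big\{t\in I:\ \sum_{j\ge1}\max(\theta_j,\theta_l)\le\theta_0\Big\}.$$
This set is also an interval, by convexity. Parts 1 and 2 now follow from Lemma II.1.

For rational $\vartheta$, the $O(N)$ endpoints of all these intervals are rational and computable in polynomial time. Between consecutive endpoints the set of served classes is fixed, and the descriptions above give each price $s_l^{\gamma-1}$ as an explicit affine function of $t$. By (2), $H=\sum_l(s_l^{\gamma-1})^q/q$. So $G(\vartheta)$ is a sum of $O(NL)$ integrals of powers of affine functions, and it can be evaluated to any prescribed number of bits in polynomial time. Lemma II.1 and (E2) then give $V(x)$. ∎

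## V. CONCLUSION

On one link, speed scaling leaves the $c\mu$ order intact and the optimal fluid control has one phase per class [6]. Without arrivals or ties, a linear number of phases still suffices for nested routes and for the linear network. Once routes extend on both sides of a common link, the optimal control can need exponentially many phases, and its cost is #P-hard to compute to high accuracy. This happens even though the classes are identical and the problem is trivial at a fixed common speed.

Two questions remain open. Our hard states have exponentially large entries when scaled to integers, and we do not know the complexity for integer states of polynomial magnitude. We also do not know whether Theorem IV.1 has an analogue with arrivals.

## REFERENCES

[1] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *Advances in Neural Information Processing Systems 30*, 2017.

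[2] L.L.H. Andrew, A. Wierman, and A. Tang. Optimal speed scaling under arbitrary power functions. *SIGMETRICS Perform. Eval. Rev.*, 37(2):39–41, 2009.

[3] F. Avram, D. Bertsimas, and M. Ricard. Fluid models of sequencing problems in open queueing networks: an optimal control approach. In *Stochastic Networks*, IMA Volumes in Mathematics and its Applications 71. Springer, 1995.

[4] N. Bansal, H.L. Chan, and K. Pruhs. Speed scaling with an arbitrary power function. In *Proc. SODA*, pages 693–701, 2009.

[5] L.J. Billera and B. Sturmfels. Fiber polytopes. *Annals of Mathematics*, 135:527–549, 1992.

[6] O. Brun, H. Ben Cheikh, and B.J. Prabhu. Optimal speed scaling for multiclass fluid queues. Preprint hal-01094506v1, 2014.

[7] C. Buyukkoc, P. Varaiya, and J. Walrand. The $c\mu$ rule revisited. *Adv. Appl. Prob.*, 17:237–238, 1985.

[8] W. Chen, D. Huang, A.A. Kulkarni, J. Unnikrishnan, Q. Zhu, P. Mehta, S. Meyn, and A. Wierman. Approximate dynamic programming using fluid and diffusion approximations with applications to power management. arXiv:1307.1759, 2013.

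[9] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[10] R. Cominetti, J. Correa, and N. Olver. Long term behavior of dynamic equilibria in fluid queuing networks. arXiv:2112.10412, 2021.

[11] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

[12] M.E. Dyer and A.M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.*, 17(5):967–974, 1988.

[13] L. Fleischer and J. Sethuraman. Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions. *Math. Oper. Res.*, 30(4):916–938, 2005.

[14] P. Gopalan, N. Nisan, and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. In *Proc. ACM EC*, 2015.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

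[16] Y. Khanna. Stochastic network speed scaling with competitive ratios independent of the network. arXiv:2610.03848, 2026.

[17] L. Massoulié and J. Roberts. Bandwidth sharing: objectives and algorithms. *IEEE/ACM Trans. Netw.*, 10(3):320–328, 2002.

[18] A. Orden. The transhipment problem. *Management Science*, 2(3):276–285, 1956.

[19] C.H. Papadimitriou and J.N. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 24(2):293–305, 1999.

[20] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
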